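# TENSOR PRODUCT SPLINE EIGENFUNCTIONS: SHARP WORST-CASE GROWTH OF FOURTH MOMENTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* The standard asymptotic theory for smoothing spline estimation of a conditional density assumes two bounds on the eigenfunctions $\phi_\nu$ of the penalty, one on conditional variances and one on fourth moments. This article examines both for tensor product linear and cubic splines on the unit square, with integral side conditions and a smooth positive joint density. The first bound always holds, but the second can fail. The fourth moments are $O((\nu/\log\nu)^{1/4})$, and this order is attained along a subsequence, in every eigenbasis, by Baire-generic members of a nonempty open set of conditional densities. Such densities occur for every smooth positive design and arbitrarily close to every smooth independence model, and some are analytic with a uniform covariate. The same growth occurs in regression and in joint density estimation. The results limit the scope of the assumption; they do not contradict the convergence rates derived from it.

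*Key words and phrases:* Conditional density, eigenfunction, fourth moment condition, Gaussian beam, penalized likelihood, tensor product spline.

## 1. Introduction

Suppose that $(X,Y)$ has joint density $f$, and write the conditional density of $Y$ as $e^{g_0(x,y)}/\int e^{g_0(x,y)}dy$. Gu (1995) estimated $g_0$ by penalized likelihood with a quadratic penalty $\lambda J(g)$. Put $v(g|x)=\mathrm{var}\{g(X,Y)|X=x\}$ and $V(g)=E\,v(g|X)$. His analysis takes place in a basis satisfying

$$V(\phi_\nu,\phi_\mu)=\delta_{\nu,\mu},\qquad J(\phi_\nu,\phi_\mu)=\rho_\nu\delta_{\nu,\mu},\qquad \rho_\nu\uparrow\infty, \tag{1.1}$$

on which he imposes two conditions.

**Assumption A.4.** $\sup_\nu E\,v^2(\phi_\nu|X)<\infty$.

**Assumption A.5.** $\sup_{\nu,\mu}\mathrm{var}\{\phi_\nu(X,Y)\phi_\mu(X,Y)\}<\infty$.

His rate for the exact minimizer (Theorem A.2) assumes the first, and his rate for the computable estimate (Theorem A.3) assumes both. They were left unverified, on the heuristic ground that higher eigenfunctions should oscillate faster without becoming taller. Versions of A.5 also appear in Gu and Qiu (1993), Gu (2013, Chapter 9), Ma, Huang and Zhang (2015) and Meng et al. (2020). A natural improvement of the theory would be to deduce these conditions from the smoothness and positivity of $f$.

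We determine how far this can be done for Gu's linear and cubic splines on $[0,1]^2$ with integral side conditions. For smooth positive $f$, A.4 always holds. In A.5 with $\mu=\nu$, the constant must be replaced by a multiple of $(\nu/\log\nu)^{1/4}$, and no smaller order works for all such $f$. An arbitrarily weak analytic dependence between $X$ and $Y$ can produce this growth. A shallow valley in the density acts as a waveguide, and infinitely many eigenfunctions concentrate in shrinking tubes around it.

Earlier counterexamples concern other settings. Zhou (2002) gave a specially constructed smooth kernel whose eigenfunctions are not uniformly bounded, and Minh, Niyogi and Yao (2006) made a similar observation for spherical harmonics. Janz, Akhavan and Tsybakov (2026) discuss the continued use of such unverified bounds. Rough weights can concentrate eigenfunctions even on an interval (Castro and Zuazua (2002)). We know of no previous counterexample to A.5 for these splines with a smooth positive density, nor of a sharp bound on their fourth moments.

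The methods come from spectral geometry. The power $\nu^{1/4}$ is that of Sogge (1988) for Laplace eigenfunctions on a closed surface, and a boundary can raise that power (Smith and Sogge (2007)). Our operator is not elliptic, has nonlocal terms, and acts on a domain with corners. We combine a local estimate of Koch and Tataru (2005) with an energy bound on lines, which handles the boundary and unequal frequencies together.

The lower bound uses the Gaussian beams of Babich and Lazutkin (1968) and Ralston (1976). Approximate eigenfunctions need not be near true ones (Arnold (1972)), so we vary a parameter, following Hassell (2010). The closest such argument is that of Colin de Verdière (2009), who obtained Laplace eigenfunctions concentrated on a stable geodesic. To reach the sharp width we let the spectral window move with the parameter, as Li and Zworski (2026) do in a different problem.

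Section 2 states the results and gives examples. Sections 3 and 4 prove the upper and lower bounds, and Section 5 discusses the consequences. The beams are constructed in the Appendix.

## 2. Formulation and Main Results

Let $m=1$ or $2$. Let $\mathcal W$ be the Hilbert space of functions on $[0,1]^2$ with $\partial_x^a\partial_y^bg\in L^2$ for all $a,b\le m$. For a function $a$ on $[0,1]$, write $L_0a=\int_0^1a$ and $L_1a=a(1)-a(0)$; a superscript indicates the variable acted on. Consider

$$J(g)=\iint(\partial_x^m\partial_y^mg)^2+\sum_{i<m}\alpha_i\int(L_i^x\partial_y^mg)^2dy+\sum_{i<m}\beta_i\int(L_i^y\partial_x^mg)^2dx, \tag{2.1}$$

with fixed weights, all positive except possibly $\beta_0$. We treat three problems.

* *Conditional density:* $\beta_0=0$ and $V(g)=E\,v(g|X)$ on $\{g\in\mathcal W:L_0^yg=0\}$. Up to a constant factor, (2.1) is then the penalty of Example 2.1 ($m=1$) or Example 2.2 ($m=2$) of Gu (1995), with integral side conditions.
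* *Joint density:* $\beta_0>0$ and $V(g)=\mathrm{var}\,g(X,Y)$ on $\{g\in\mathcal W:\iint g=0\}$.
* *Regression on $(X,Y)$:* $\beta_0>0$ and $V(g)=Eg^2(X,Y)$ on $\mathcal W$.

Throughout, $f$ is positive and smooth, meaning $C^\infty$ on the closed square. Constants in $\lesssim$ and $\asymp$ may depend on $f$ and $J$.

The finitely many $\phi_\nu$ with $\rho_\nu=0$ are polynomials, and we drop them from the list. The forms $V$ and $V+J$ are equivalent to tensor products of univariate forms with eigenvalues of order $k^{2m}$. The min-max principle and a count of lattice points under a hyperbola give the familiar order $\rho_\nu\asymp(\nu/\log\nu)^{2m}$ for $\nu\ge2$. Set

$$\kappa_\nu=(\nu/\log\nu)^{1/4}\asymp\rho_\nu^{1/(8m)}. \tag{2.2}$$

**Theorem 2.1.** *In the conditional density problem, $\sup_{\nu,x}v(\phi_\nu|x)<\infty$ for every smooth positive $f$. In particular, A.4 holds.*

**Theorem 2.2.** *In each of the three problems, $E\phi_\nu^4\lesssim\kappa_\nu$ for every smooth positive $f$.*

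Call $f$ *extremal* if $\limsup_\nu\mathrm{var}(\phi_\nu^2)/\kappa_\nu>0$ for every choice of the basis (1.1). An extremal density violates A.5 and attains the order in Theorem 2.2. Let $\mathcal G$ be the space of smooth $g_0$ with $L_0^yg_0=0$, under the $C^\infty$ topology.

**Theorem 2.3.** *Fix one of the three problems, its penalty, and a smooth positive marginal density for $X$. There is an open set $\mathcal U\subset\mathcal G$, whose closure contains every $g_0\in\mathcal G$ depending on $y$ alone, such that $f$ is extremal for all $g_0\in\mathcal U$ outside a set of first category.*

**Example 2.1.** *An analytic family with a uniform covariate.* Let

$$f_t(x,y)=\frac1{1+t}\left\{1+t\,\frac{(\cos2\pi x+\cos2\pi y)^2}{\cos^22\pi x+1/2}\right\}. \tag{2.3}$$

This density is lowest on the diamond $|x-1/2|+|y-1/2|=1/2$. We show in Section 4 that, for some $t_0>0$, it is extremal for all $t\in(0,t_0)$ outside a set of first category. In contrast, for $t=0$ and $m=1$ the eigenfunctions can be taken to be products of cosines.

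**Example 2.2.** *Failure of A.4 with two covariates.* Let the covariate be uniform on the square, and let the response be binary with success probability $q$. Represent half the log odds by $g$, penalized by (2.1) with $\beta_0>0$. Then $v(g|\cdot)=4q(1-q)g^2$. Choose an analytic $q$ with $4q(1-q)=f_t/(2\max f_t)$, where $f_t$ is extremal for regression. The eigenfunctions are constant multiples of those of that regression problem, and $Ev^2(\phi_\nu|\cdot)\asymp\iint\phi_\nu^4$ is unbounded. So Theorem 2.1 does not extend to two covariates.

We now put the three problems in one form. Write $\langle g,h\rangle_f=\iint ghf$, where $f$ need not integrate to one. A *mode* with eigenvalue $\rho>0$ is a real $u\in\mathcal W$ such that

$$\|u\|_f=1,\qquad J(u,h)=\rho\langle u,h\rangle_f\quad\text{for all }h\in\mathcal W. \tag{2.4}$$

In the conditional problem, modes and normalized eigenfunctions correspond through $u=\phi-E(\phi|X)$ and $\phi=u-L_0^yu$. In the joint problem they differ by a constant, and in regression they coincide. In each case $E\phi^4\asymp Eu^4$ and $E\phi^2\lesssim1$, so it is enough to study modes.

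Let $\mathcal N$ be the $L^2$ closure of the null space of $J$ in $\mathcal W$. Its members have the form $a(x)+yb(x)$, and the modes $u_\nu$ form an orthonormal basis of its complement in $L^2(f)$. The projection onto $\mathcal N$ is bounded on $\mathcal W$, since it has finite rank apart from a possible conditional expectation given $X$. Also, $J$ is equivalent to the squared quotient norm on $\mathcal W/(\mathcal W\cap\mathcal N)$. Hence

$$\|h\|_{\mathcal W}^2\lesssim J(h)\quad\text{for }h\in\mathcal W\text{ orthogonal to }\mathcal N\text{ in }L^2(f). \tag{2.5}$$

## 3. Upper Bounds

### 3.1. Mass on lines

We regard a bivariate function as a curve in a Hilbert space. The constant in the following lemma does not depend on the size of $W$.

**Lemma 3.1.** *Let $A_i$, $i<m$, and $W(x)\ge0$ be bounded self-adjoint operators on a real Hilbert space $\mathcal K$ with norm $|\cdot|$. Assume that $W$ is $C^1$ and $-C_0W\le W'\le C_0W$. Let $G\in H^m([0,1];\mathcal K)$ satisfy*

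$$\int\langle G^{(m)},F^{(m)}\rangle+\sum_{i<m}\langle A_iL_iG,L_iF\rangle=\int\langle WG,F\rangle$$

*for all $F$ in that space. Then $\sup_x\langle W(x)G(x),G(x)\rangle\le C\|G\|_{H^m}^2$, where $C$ depends only on $C_0$ and the $\|A_i\|$.*

**Proof.** Normalize $\|G\|_{H^m}=1$, and put $q=\langle WG,G\rangle$ and $b=A_0L_0G$. Taking $F=G$ gives $\int q\lesssim1$. Compactly supported $F$ give $(-1)^mG^{(2m)}=WG-b$.

For $m=1$, the energy $e=q+|G'|^2-2\langle b,G\rangle$ satisfies $e'=\langle W'G,G\rangle$. Both $\int|e|$ and $\int|e'|$ are bounded. Hence so are $e$ and $q$.

For $m=2$, the boundary conditions are $G''=0$ and $G'''=A_1L_1G$ at both ends. Put

$$e=q+|G''|^2-2\langle G',G'''\rangle-2\langle b,G\rangle.$$

Again $e'=\langle W'G,G\rangle$, and $\int e=\int(q+3|G''|^2-2\langle b,G\rangle)$. Thus $|e|\lesssim1$. Since $G$ and $G'$ are bounded, the boundary conditions give $q(0),q(1)\lesssim1$. It remains to bound the indefinite term of $e$ from below at an interior point $x_0$.

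Let $T=\{W(x_0)+I\}^{1/4}$. By Gronwall's inequality,

$$W(x)-W(x_0)=T^2B(x)T^2\ \text{ with }\ \|B(x)\|\lesssim|x-x_0|,\qquad |T^2G(x)|^2\lesssim1+q(x).$$

The function $R=G''+T^2G$ is bounded at $0$ and $1$, and it solves

$$R''-T^2R=T^2BT^2G-G-b.$$

For a scalar $\tau\ge1$, the Dirichlet Green function of $-d^2/dx^2+\tau^2$ is $\sinh(\tau x)\sinh\{\tau(1-s)\}/(\tau\sinh\tau)$ for $x\le s$, extended symmetrically. Its $x$ derivative is $O(e^{-\tau|x-s|})$. Homogeneous solutions with bounded end values have derivative $O(\tau)$. Since $\tau e^{-\tau|s-x_0|}\le|s-x_0|^{-1}$, the spectral theorem yields

$$|T^{-1}R'(x_0)|\lesssim1+\int\frac{\|B(s)\|}{|s-x_0|}|T^2G(s)|\,ds\lesssim1.$$

At $x_0$ we therefore have

$$-2\langle G',G'''\rangle=2|TG'|^2-2\langle TG',T^{-1}R'\rangle\ge-\tfrac12|T^{-1}R'|^2\ge-C,$$

and $q(x_0)\lesssim1$ follows. $\square$

**Proof of Theorem 2.1.** Take $G(x)=\phi_\nu(x,\cdot)$ and $\mathcal K=\{a\in H^m:L_0a=0\}$, with

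$$|a|^2=\int(a^{(m)})^2+\sum_{i<m}\beta_i(L_ia)^2,\qquad\langle A_ia,a\rangle=\alpha_i\int(a^{(m)})^2,$$

$$\langle W(x)a,a\rangle=\rho_\nu\min_c\int\{a(y)-c\}^2f(x,y)dy.$$

The derivative of the last form is $\rho_\nu\int(a-c)^2\partial_xf\,dy$ at the minimizing $c$. So Lemma 3.1 applies with $C_0=\sup|\partial_x\log f|$. By (2.5), $\|G\|_{H^m}^2\lesssim\rho_\nu$. Dividing by $\rho_\nu$ and by the marginal density of $X$ completes the proof. $\square$

Lemma 3.1 also applies to $y\mapsto u(\cdot,y)$ for a mode $u$. Here $\mathcal K=H^m$, the roles of $\alpha_i$ and $\beta_i$ are exchanged, and $\langle W(y)a,a\rangle=\rho\int a^2f\,dx$. When $\beta_0>0$ this version works in both directions. Thus, in all three problems, every mode satisfies

$$\sup_x\int u^2dy+\sup_y\int u^2dx\lesssim1. \tag{3.1}$$

### 3.2. Fourth moments

Write $P=(\partial_x\partial_y)^{2m}$. We use the following known estimate.

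**Lemma 3.2.** *Let $f$ be bounded above and below by positive constants on $\mathbb R^2$, with bounded derivatives of every order. Let $K\ge1$, and let $w\in L^2$ have Fourier support in the disc of radius $C_0K$ about the origin. On each unit square $Q$,*

$$\|w\|_{L^4(Q)}\lesssim K^{1/8}\{\|w\|_2+K\|(K^{-4m}P-f)w\|_2\},$$

*with a constant depending only on $C_0$ and the bounds on $f$.*

This follows from Theorem 2(a) of Koch and Tataru (2005), in dimension two with one nonvanishing curvature. The real symbol is $K\{(\xi\eta/K^2)^{2m}-f\}$, with its first term cut off outside a larger disc. Its zero set over each point consists of hyperbolas, on which it has the required nonzero frequency gradient and curvature. Their theorem gives an $L^6$ bound with the factor $K^{1/6}$, and interpolation with $L^2$ gives the form above.

**Proof of Theorem 2.2.** Let $u$ be a mode with $\rho\ge2$. In the open square, (2.4) gives

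$$Pu=\rho fu-(-1)^m\{\alpha_0\partial_y^{2m}L_0^xu+\beta_0\partial_x^{2m}L_0^yu\},$$

where $L_0^xu$ and $L_0^yu$ are bounded by (3.1).

*Localization.* Divide $(0,1)$ into the intervals $[2^{-k-1},2^{-k}]$, $k\ge1$, and their mirror images. Take two of them, $I$ and $I'$, with half-lengths $\delta$ and $\delta'$. Map $I\times I'$ affinely onto $[-1,1]^2$. Let $w$ be the rescaled $u$ times a fixed smooth cutoff that equals one on $[-1,1]^2$ and is supported in $(-2,2)^2$. With $\Lambda=\rho^{1/(2m)}\delta\delta'$, Leibniz's rule gives

$$Pw-\Lambda^{2m}fw=\sum\partial_x^a\partial_y^br_{ab}, \tag{3.2}$$

where the sum is over $0\le a,b\le2m$ with $(a,b)\ne(2m,2m)$. Here $f$ stands for the rescaling of a fixed smooth positive extension of $f$, so it obeys the bounds of Lemma 3.2 uniformly. Each $r_{ab}$ is a sum of bounded cutoffs times the rescaled $u$, $L_0^xu$ and $L_0^yu$.

Define the translation invariant norm

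$$[w]=\delta'^{1/2}\sup_x\|w(x,\cdot)\|_2+\delta^{1/2}\|w\|_2.$$

By (3.1), $[w]\lesssim1$ and $[r_{ab}]\lesssim1$, and the same holds with the variables exchanged. We claim that

$$\|w\|_4\lesssim(\delta\delta')^{-1/4}(1+\Lambda^{1/16}). \tag{3.3}$$

*Frequency decomposition.* Let $\psi$ be smooth and even, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $k\ge1$ let $\Psi_k$ be the univariate Fourier multiplier $\psi(\cdot/k)$. Put $\Psi_{1/2}=0$ and $\Delta_K=\Psi_K-\Psi_{K/2}$. Summing over $K=1,2,4,\ldots$,

$$w=\sum_K\Delta_K^y(1-\Psi_{K/2}^x)w+\sum_K\Delta_K^x(1-\Psi_K^y)w.$$

We treat the first sum; the second is handled in the same way with the variables exchanged. If $h$ has $y$ frequencies at most $2K$, Bernstein's inequality gives

$$\|h\|_4\lesssim K^{1/4}(\delta\delta')^{-1/4}[h]. \tag{3.4}$$

This disposes of $K=1$. For $K\ge2$ and a large constant $M$, set

$$k_1=\max\{K/2,\Lambda/(MK)\},\qquad k_2=\max\{K/2,M\Lambda/K\}.$$

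Split the $K$th term into $w_i=\Pi_iw$, $i=1,2,3$, where

$$\Pi_1=\Delta_K^y(\Psi^x_{k_1}-\Psi^x_{K/2}),\quad\Pi_2=\Delta_K^y(\Psi^x_{k_2}-\Psi^x_{k_1}),\quad\Pi_3=\Delta_K^y(1-\Psi^x_{k_2}).$$

Each $\Pi_i$ is convolution with a measure of bounded total variation and absolute first moment $O(1/K)$, uniformly in $M$. Hence $c_i=\Pi_i(fw)-fw_i$ satisfies $[c_i]\lesssim1/K$. By (3.2),

$$Pw_i-\Lambda^{2m}fw_i=\Lambda^{2m}c_i+\sum\partial_x^a\partial_y^b\Pi_ir_{ab}. \tag{3.5}$$

*The outer pieces.* If $w_1\ne0$, then $k_1K=\Lambda/M$. Solving (3.5) for $fw_1$ and using Bernstein's inequality gives $[w_1]\lesssim M^{-2m}[w_1]+1/K$.

On functions with frequencies of modulus at least $k$, antidifferentiation is convolution with a kernel of $L^1$ norm $O(1/k)$. Solving (3.5) for $Pw_3$ and using $k_2K\ge M\Lambda$ therefore gives $[w_3]\lesssim M^{-2m}[w_3]+1/K$.

Fix $M$ so large that $[w_1]+[w_3]\lesssim1/K$ follows. By (3.4), these pieces contribute $O((\delta\delta')^{-1/4})$ to $\|w\|_4$ in total.

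*The middle piece.* If $w_2\ne0$, then $k_2=M\Lambda/K$ and $p=\Lambda/K^2\ge1/(2M)$. By (3.5), $r=(\Lambda^{-2m}P-f)w_2$ satisfies $[r]\lesssim1/K$. Stretch the $x$ axis by the factor $p$. In the new variables $w_2$ has frequencies $O(K)$, $r=(K^{-4m}P-f)w_2$, and $f$ still obeys uniform bounds. Moreover,

$$\sup_x\int(w_2^2+K^2r^2)dy\lesssim1/\delta',\qquad\iint(w_2^2+K^2r^2)\lesssim p/\delta.$$

Choose a Schwartz function $\zeta$ with compact Fourier support and $|\zeta|\ge1$ on $[0,1]^2$. Apply Lemma 3.2 to $\zeta_nw_2$, where $\zeta_n$ is its translate by $n\in\mathbb Z^2$. The commutator of $K^{-4m}P$ with $\zeta_n$ produces terms $K^{-4m}\partial^\gamma(\tilde\zeta_nw_2)$, with $|\gamma|<4m$ and $\tilde\zeta$ a derivative of $\zeta$. Their $L^2$ norms are $\lesssim K^{-1}\|\tilde\zeta_nw_2\|_2$. Thus

$$\iint_{n+[0,1]^2}w_2^4\lesssim K^{1/2}e_n^2,\qquad e_n=\iint\frac{w_2^2+K^2r^2}{(1+|(x,y)-n|)^3}.$$

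Now $\sup e_n\lesssim1/\delta'$ and $\sum e_n\lesssim p/\delta$. Summing over $n$ and undoing the stretch gives $\|w_2\|_4^4\lesssim K^{1/2}/(\delta\delta')$. Summing the norms over dyadic $K\lesssim\Lambda^{1/2}$ proves (3.3).

*Summation over rectangles.* In the original variables, (3.3) reads

$$\iint_{I\times I'}u^4\lesssim1+\rho^{1/(8m)}(\delta\delta')^{1/4}.$$

There are $O(\log^2\rho)$ rectangles with $\delta,\delta'\ge\rho^{-2}$, and $\sum(\delta\delta')^{1/4}<\infty$. The other rectangles have total area $O(\rho^{-2})$, while $\sup u^4\lesssim\|u\|_{\mathcal W}^4\lesssim\rho^2$. Hence $\iint u^4\lesssim\rho^{1/(8m)}$, and (2.2) completes the proof. $\square$

## 4. Lower Bounds

### 4.1. Stable loops

Put $\Phi=(\log f)/(2m)$. A *ray* is a trajectory of the Hamiltonian $\log|\xi\eta|-\Phi(x,y)$ at level zero:

$$\dot x=1/\xi,\quad\dot y=1/\eta,\quad\dot\xi=\Phi_x,\quad\dot\eta=\Phi_y,\qquad(\xi\eta)^{2m}=f. \tag{4.1}$$

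At a vertical edge $\xi$ changes sign, and at a horizontal edge $\eta$ does. Rays always meet the edges transversally. Multiplying $f$ by a constant only rescales momenta and time.

A *loop* is a periodic ray that avoids the corners and traces a simple closed curve $\Gamma$. Near one of its reflection points, the return map on tangential position and momentum is smooth and preserves area. The loop is *stable* if the derivative of this map has eigenvalues $e^{\pm i\vartheta}$, with $\vartheta$ real and $e^{ik\vartheta}\ne1$ for $1\le k\le20$.

Let $\mathcal U$ be the set of $g_0$ for which $f$ has a stable loop. It is open, by the implicit function theorem and area preservation.

Write $d$ for distance to $\Gamma$. A smooth $\chi\ge0$ is *adapted* to $\Gamma$ if it vanishes on $\Gamma$ and satisfies $\chi\gtrsim d^2$ outside each neighborhood of the reflection points. Its gradient then vanishes on $\Gamma$ too.

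Adapted functions exist by a partition of unity. Use a squared transverse coordinate along each arc, the product of two such squares near a reflection point, and a constant elsewhere. After division by a positive function of $x$, one may assume $E(\chi|X)=1$. Then $f(1+t\chi)/(1+t)$ is a density with the same marginal for $X$.

**Lemma 4.1.** *The closure of $\mathcal U$ contains every $g_0\in\mathcal G$ depending on $y$ alone. For all small $t>0$, the diamond is a stable loop of (2.3).*

**Proof.** Let $f=f_1(x)f_2(y)$. Introduce coordinates $\bar x,\bar y\in[0,1]$ proportional to $\int_0^xf_1^{1/(2m)}$ and $\int_0^yf_2^{1/(2m)}$. Let $\chi$ be $(\cos2\pi\bar x+\cos2\pi\bar y)^2$ divided by its conditional mean given $x$. That mean is a positive quadratic polynomial in $\cos2\pi\bar x$.

In the new coordinates, the rays of $f(1+t\chi)$ obey (4.1) with $\Phi=\{\log(1+t\chi)\}/(2m)$, up to an immaterial constant. This $\Phi$ is smooth, even and periodic in each variable, so reflected rays unfold into unreflected rays in the plane.

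Both $\Phi$ and its gradient vanish on the line $\bar y=\bar x+1/2$. This line, with $\xi=\eta=1$, is therefore a ray, and it folds into the diamond with period $2$. Along it,

$$\Phi_{\bar x\bar x}=\Phi_{\bar y\bar y}=-\Phi_{\bar x\bar y}=tq,\qquad q=\chi_{\bar y\bar y}/(2m)\ge0,\quad q\not\equiv0.$$

Linearizing (4.1) shows that the variation $z$ of $\bar y-\bar x$ satisfies $\ddot z+2tqz=0$. The period map of this equation has trace $2-4t\int_0^2q+O(t^2)$. For small $t>0$ this equals $2\cos\vartheta$ with $\vartheta$ small and nonzero, so the loop is stable. Taking $f=1$ gives (2.3). $\square$

### 4.2. Concentration of eigenfunctions

Let $f$ have a stable loop $\Gamma$, and let $\chi$ be adapted to it. Denote by $\rho_\nu(t)$ the ordered eigenvalues for the weight $f(1+t\chi)$. The next lemma is proved in the Appendix.

**Lemma 4.2.** *There is $t_1>0$ such that, for all large integers $j$, there is a smooth function $E_j\asymp j^{4m}$ on $[0,t_1]$ satisfying*

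$$|(\log E_j)'(t)|\lesssim j^{-1},\qquad\min_\nu|\log\rho_\nu(t)-\log E_j(t)|\lesssim j^{-7/2},$$

*uniformly in $t$.*

An eigenvalue that follows $E_j$ must move slowly, and this forces its modes to stay near $\Gamma$.

**Lemma 4.3.** *There is $c>0$ with the following property. For each $\varepsilon\in(0,t_1)$ and all sufficiently large $j$, there are $t\in[0,\varepsilon]$ and an eigenvalue $\rho_\nu(t)\asymp j^{4m}$ all of whose modes satisfy $\iint u^4\ge cj^{1/2}$.*

**Proof.** The numbers $1/\rho_\nu(t)$ are the eigenvalues of the compact form

$$g\mapsto\min_{h\in\mathcal N}\iint(g-h)^2f(1+t\chi)$$

on $\mathcal W/(\mathcal W\cap\mathcal N)$ with square norm $J$. They are Lipschitz in $t$ by the min-max principle. The form is analytic in $t$, so they lie on analytic branches (Kato (1976), Chapter VII), and distinct branches meet at only countably many $t$. At any other $t$, first order perturbation gives

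$$-(\log\rho_\nu)'(t)=\iint\chi u^2f \tag{4.2}$$

for *every* mode $u$ with eigenvalue $\rho_\nu(t)$.

Put $D_\nu=\log\rho_\nu-\log E_j$. By Lemma 4.2, the sets

$$B_\nu=\{t\in[0,\varepsilon]:|D_\nu(t)|\le w\},\qquad w=Cj^{-7/2},$$

cover $[0,\varepsilon]$. By (2.2), only $O(j^2\log j)$ of them are nonempty. Hence one has measure $\gtrsim\varepsilon/(j^2\log j)$.

The integral of $D_\nu'$ over this $B_\nu$ is the increment over $[0,\varepsilon]$ of $D_\nu$ truncated to $[-w,w]$. Its modulus is at most $2w$. The average of $-D_\nu'$ over $B_\nu$ is thus $O(\varepsilon^{-1}j^{-3/2}\log j)$, which is below $1/j$ for large $j$. By (4.2) and Lemma 4.2, there is $t\in B_\nu$ at which every mode for $\rho_\nu(t)$ satisfies

$$\iint\chi u^2f\lesssim1/j, \tag{4.3}$$

with a constant independent of $\varepsilon$.

Consider the probability density $u^2f(1+t\chi)$. By (3.1), which is uniform in $t$, small fixed discs about the reflection points carry mass at most $1/4$. Outside them $\chi\gtrsim d^2$, so by (4.3) the remaining points with $d>Aj^{-1/2}$ carry mass at most $1/4$, for a large fixed $A$. Half of the mass therefore lies on a set of area $O(j^{-1/2})$. The Cauchy–Schwarz inequality gives the result. $\square$

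**Proof of Theorem 2.3.** For positive integers $k$ and $l$, let $\mathcal O_{k,l}$ consist of those $g_0$ for which there is $\nu\ge l$ such that every mode with eigenvalue $\rho_\nu$ has $Eu^4>\rho_\nu^{1/(8m)}/k$.

This set is open. Indeed, for fixed $\nu$ the eigenvalue is continuous in $f$. Modes violating the inequality along a convergent sequence of densities are bounded in $\mathcal W$. A subsequence converges weakly in $\mathcal W$ and uniformly, and its limit is a violating mode for the limiting density.

By Lemma 4.3 with $E(\chi|X)=1$, each $g_0\in\mathcal U$ admits a $k$ such that $g_0$ lies in the closure of $\mathcal O_{k,l}$ for every $l$. The boundaries of the open sets $\mathcal O_{k,l}$ together form a set of first category. Any $g_0\in\mathcal U$ outside that set belongs to $\mathcal O_{k,l}$ for one $k$ and all $l$. Its density is extremal by (2.2), since $E\phi_\nu^4\asymp Eu_\nu^4$ and $E\phi_\nu^2\lesssim1$. $\square$

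The same proof establishes Example 2.1, with $(0,t_0)$ in place of $\mathcal U$. The ratio $\chi$ multiplying $t$ in (2.3) is adapted to the diamond, because

$$\cos2\pi x+\cos2\pi y=2\cos\pi(x+y)\cos\pi(x-y).$$

Also $f_{t+s}$ is proportional to $f_t\{1+s\chi/(1+t\chi)\}$, and $\chi/(1+t\chi)$ is again adapted. So Lemma 4.3 applies within the family.

## 5. Discussion

For these splines, Theorem 2.1 removes A.4 from the hypotheses of Gu's Theorem A.2 whenever $f$ is smooth and positive. Theorem 2.3 and Example 2.1 show that A.5 cannot be verified in the same way, even under analyticity, a uniform design and near independence.

The rates themselves are not refuted. An argument that needs only a weighted sum of the variances in A.5 can be repaired by norm equivalence, in the spirit of Lin (2000). For $1<r<2m$ and $\lambda\le1$, Sobolev embedding and interpolation give $\sup g^2\lesssim\lambda^{-1/r}(V+\lambda J)(g)$. Hence $\sum_\nu\phi_\nu^2/(1+\lambda\rho_\nu)\lesssim\lambda^{-1/r}$ pointwise, and

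$$\sum_{\nu,\mu}\frac{\mathrm{var}(\phi_\nu\phi_\mu)}{(1+\lambda\rho_\nu)(1+\lambda\rho_\mu)}\lesssim\lambda^{-2/r}.$$

This averaged condition holds for every density considered here, so it is the better one to assume.

The category argument does not name a particular extremal $t$ in (2.3). We have not treated side conditions anchored at a point, and we do not know whether A.5 fails generically outside $\mathcal U$.

## Appendix: Gaussian Beams

We prove Lemma 4.2, writing $f$ for $f(1+t\chi)$. Since $\chi$ and its gradient vanish on $\Gamma$, the loop and its momenta do not depend on $t$. Neither does its action $\ell=\oint(\xi\,dx+\eta\,dy)$, which is twice its period. Choose $t_1$ so that the loop stays stable on $[0,t_1]$. The construction solves finitely many nonsingular algebraic and differential equations, so it is smooth in $t$ and its estimates are uniform.

**Step 1: The phase.** Near each arc of $\Gamma$, choose coordinates $(\tau,z)\in[0,1]\times(-\epsilon,\epsilon)$ in which the arc is $z=0$ and the edges at its ends are $\tau=0$ and $\tau=1$. Make consecutive arcs share the coordinate $z$ on their common edge. The orientations are consistent around the loop because the number of reflections is even.

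Let $(\sigma,\zeta)$ be the dual momenta, and put $p=(\xi\eta)^{2m}-f$. Near the ray, $p=0$ can be written $\sigma+H(\tau,z,\zeta)=0$, where $H$ is analytic in $\zeta$ and $H_\zeta=0$ on the ray. We seek a complex phase

$$S=\sum_{k=0}^{20}s_k(\tau)z^k/k!,\qquad S_\tau+H(\tau,z,S_z)=O(z^{21}),$$

with coefficients continuous from arc to arc. Take for $s_0$ the accumulated action and for $s_1$ the momentum $\zeta$ of the ray. Both are real.

The equation of order two is the Riccati equation solved by $s_2=\tilde Z/Z$, where $(Z,\tilde Z)$ solves the linearized ray equations for $(z,\zeta)$. Start from an eigenvector of the linearized return map. Its eigenvalue is not real, so the conserved quantity $\mathrm{Im}(\bar Z\tilde Z)$ is nonzero. By conjugation we take it positive, and we call the eigenvalue $e^{i\vartheta}$. Then $Z$ never vanishes, $\mathrm{Im}\,s_2>0$, and $s_2$ is periodic.

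For $k\ge3$, the equation expresses $\dot s_k+k(\dot Z/Z)s_k$ through lower coefficients. One circuit thus acts on $s_k$ by an affine map of slope $e^{-ik\vartheta}\ne1$, and we choose its fixed point. The resulting phase has $\mathrm{Im}\,S\gtrsim z^2$ for small $z$, and it increases by exactly $\ell$ in one circuit.

**Step 2: The amplitude.** Let $N$ be a large parameter. Give $N^{-l}z^k$ the *weight* $2l+k$, order the pairs $(l,k)$ lexicographically, and put

$$a=\sum_{2l+k\le18}a_{lk}(\tau)N^{-l}z^k.$$

We have

$$e^{-iNS}(N^{-4m}P-f)(e^{iNS}a)=p(x,y,dS)\,a+\sum_{q=1}^{4m}N^{-q}D_qa,$$

where $D_q$ is a differential operator of order at most $q$. The operator $D_1$ is a nonvanishing multiple of $\partial_\tau+\{z\dot Z/Z+O(z^2)\}\partial_z+c(\tau,z)$. Equating the coefficient of $N^{-l-1}z^k$ to zero gives

$$\dot a_{lk}+\{k\dot Z/Z+c(\tau,0)\}a_{lk}=\text{earlier terms}. \tag{A1}$$

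The right side is linear in earlier coefficients of no greater weight and in their derivatives. So (A1) can be solved for all $2l+k\le18$ from any initial values. The remaining terms have weight at least $21$.

**Step 3: Reflection.** We require the normal derivatives of orders $m,\ldots,2m-1$ to vanish approximately on the edges. By symmetry, consider a reflection on $x=0$. The incoming and outgoing phases agree on this edge. Their $x$ derivatives at the reflection point are $\xi_0\ne0$ and $\xi_1=-\xi_0$.

For $m=2$ we add a boundary layer $e^{iNS^*}a^*$. Its phase has the same edge values, and its $x$ derivative at the reflection point is $\xi_2=i|\xi_0|$. This is a simple root of $p=0$. Hence $p(x,y,dS^*)=0$ and the transport equations determine $S^*$ and $a^*$ from their edge values, as formal power series in $x$, $z$ and $N^{-1}$. Truncate at a sufficiently high degree. Then $\mathrm{Im}\,S^*\gtrsim x+z^2$ near the reflection point, and the layer solves the equation as accurately as in Step 2.

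Apply $e^{-iNS}(iN)^{-b}\partial_x^b$ to the sum of the waves on the edge, for $m\le b<2m$. Equating the coefficient of $N^{-l}z^k$ to zero gives

$$\xi_0^ba_{lk}^{\rm in}+\xi_1^ba_{lk}^{\rm out}+\xi_2^ba_{lk}^*=\text{earlier terms},$$

with the third term absent when $m=1$. The $\xi_i$ are distinct and nonzero. These Vandermonde systems therefore determine the outgoing and layer coefficients in turn, for $2l+k\le18$. They give $a_{lk}^{\rm out}=\varrho\,a_{lk}^{\rm in}+\text{earlier terms}$, where $\varrho\ne0$ does not depend on $(l,k)$.

**Step 4: Closing the loop.** One circuit acts on the initial amplitude by a linear map $\mathcal T$ with

$$(\mathcal Ta)_{lk}=\omega_0e^{-ik\vartheta}a_{lk}+\text{earlier terms},\qquad\omega_0\ne0.$$

We solve $\mathcal Ta=\omega(N)a$ up to weight $18$, where $\omega(N)=\sum_{l=0}^9\omega_lN^{-l}$. Set $a_{00}=1$ and $a_{l0}=0$ for $l\ge1$. Equation $(l,0)$ then determines $\omega_l$. Equation $(l,k)$ with $k\ge1$ determines $a_{lk}$, because $e^{-ik\vartheta}\ne1$. The equations (A1) are invariant under a shift of $l$, so the amplitudes issuing from $\mathcal Ta$ and $a$ differ by the factor $\omega(N)$ along the whole first arc, up to weight $18$.

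For large $j$, the contraction principle gives a complex solution $N=N_j(t)$ of

$$N=\{2\pi j+i\log\omega(N)\}/\ell.$$

It satisfies $e^{iN\ell}\omega(N)=1$ and $N=2\pi j/\ell+O(1)$. Since $\ell$ does not depend on $t$, it also satisfies $dN/dt=O(1)$. Thus $E_j=|N|^{4m}$ has the size and derivative claimed in Lemma 4.2. For this $N$, the first wave serves as the outgoing wave of the last reflection, up to terms of weight at least $19$.

Cut off each wave near its arc and each layer near its reflection point, at an exponentially small cost. Let $U$ be their sum. It vanishes near the corners, and $\|U\|_f\asymp j^{-1/4}$, as $a_{00}$ never vanishes and the arcs do not cross. A term of weight $k$ times $e^{iNS}$ is $O(j^{-k/2})$. So for each fixed multi-index $\gamma$,

$$|\partial^\gamma U|\lesssim j^{|\gamma|}e^{-cjd^2},\qquad|\partial^\gamma(N^{-4m}P-f)U|\lesssim j^{|\gamma|-21/2}. \tag{A2}$$

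In particular, $\partial^\gamma U$ has $L^2$ norm $O(j^{|\gamma|-1/4})$ on the square and on each edge. On an edge, Step 3 improves this to $|\partial^\gamma U|\lesssim j^{|\gamma|-19/2}$ whenever $\gamma$ contains between $m$ and $2m-1$ normal differentiations.

**Step 5: The penalty.** Extending the forms bilinearly, we claim that for all $h\in\mathcal W$,

$$|J(U,h)-N^{4m}\langle U,h\rangle_f|\lesssim j^{4m-15/4}(\|h\|_2+j^{-2m}\|h\|_{\mathcal W}). \tag{A3}$$

Integrate the leading term of (2.1) by parts $m$ times in each variable. Each boundary term contains between $m$ and $2m-1$ normal derivatives of $U$ and a trace bounded by $\|h\|_{\mathcal W}$. These terms are $O(j^{4m-21/2}\|h\|_{\mathcal W})$. By (A2), the interior term differs from $N^{4m}\langle U,h\rangle_f$ by $O(j^{4m-21/2}\|h\|_2)$. Both errors are within (A3). Of the other terms in (2.1), it suffices by symmetry to treat those with $\alpha_i$.

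In the $\alpha_0$ term, move the $y$ derivatives onto $L_0^xU$. The boundary terms are negligible as before, so we need $\|\partial_y^{2m}L_0^xU\|_2\lesssim j^{4m-15/4}$. For $m=2$ this follows from (A2). For $m=1$, (A2) and two integrations by parts give

$$L_0^xU=N^{-4}\left\{\big[f^{-1}U_{xyy}-(f^{-1})_xU_{yy}\big]_{x=0}^{x=1}+\int(f^{-1})_{xx}U_{yy}\,dx\right\}+O(j^{-21/2}),$$

where each differentiation of the error costs a factor $j$. The term with $U_{xyy}$ is negligible by Step 3. Hence $\|\partial_y^2L_0^xU\|_2\lesssim j^{-1/4}$, which suffices.

The $\alpha_1$ term occurs only for $m=2$. Put $B=L_1^xU$, which vanishes near $y=0$ and $y=1$. The term equals $\alpha_1\{F(1)-F(0)\}$, where

$$F(x)=\int B''(y)h_{yy}(x,y)dy=\int B^{(4)}(y)h(x,y)dy.$$

The two expressions give $\|F''\|_2\lesssim j^{7/4}\|h\|_{\mathcal W}$ and $\|F\|_2\lesssim j^{15/4}\|h\|_2$. The interpolation inequality $\sup|F|\lesssim j^{1/2}\|F\|_2+j^{-3/2}\|F''\|_2$ completes the proof of (A3).

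**Step 6: The spectrum.** Let $c_\nu=\langle U,u_\nu\rangle_f$. Test (A3) on finite combinations of modes and use (2.5). By duality,

$$\sum_\nu\frac{|\rho_\nu-N^{4m}|^2}{1+j^{-4m}\rho_\nu}|c_\nu|^2\lesssim j^{8m-7}\|U\|_f^2.$$

The arcs have bounded slopes, so (A2) gives $\sup_x\int|U|dy\lesssim j^{-1/2}$. Since members of $\mathcal N$ are affine in $y$, the projection of $U$ on $\mathcal N$ has norm $O(j^{-1/2})=o(\|U\|_f)$. Thus $\sum|c_\nu|^2\ge\|U\|_f^2/2$ for large $j$, and some $\nu$ satisfies

$$|\rho_\nu-N^{4m}|^2\lesssim j^{8m-7}(1+j^{-4m}\rho_\nu).$$

This forces $\rho_\nu\lesssim j^{4m}$. Hence $|\rho_\nu-E_j|\le|\rho_\nu-N^{4m}|\lesssim j^{-7/2}E_j$, which proves Lemma 4.2. $\square$
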